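\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Explore}{\mathsf{Explore}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\DeclareMathOperator{\size}{size}

\title{Pivoting with Sign Information in Realizable Unique Sink Orientations: Polynomial Bounds on Query Complexity and on the Decision-Tree Depth of Linear Programming}
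\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pivoting algorithms that learn, at each basis they visit, only which pivots are improving. For the P-matrix linear complementarity problem in dimension $n$, this is the problem of finding the sink of a realizable unique sink orientation, where the known upper bounds on the number of evaluations are exponential. We adapt the recursion that Du, Lee, Mahajan and Wang designed for $Q$-learning in deterministic systems, and show that $O(n^5)$ improving pivots suffice. If the algorithm may jump between bases, $n^3+O(n^2\log n)$ evaluations suffice. The method has two further consequences:
\begin{enumerate}
\item Policy iteration has a switching rule that sees only the sets of improving actions and takes polynomially many steps, independently of the discount factor and of all other numerical data.
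\item Linear programs, turn-based discounted stochastic games and bimatrix games with real data are solved exactly by algebraic computation trees of polynomial depth. Thus the decision-tree version of Smale's ninth problem has a positive answer. Moreover, a negative answer to the original problem would imply $\mathsf{P}\ne\PSPACE$.
\end{enumerate}
All our rules are deterministic. We do not show that their next move can be chosen in polynomial time.
\end{abstract}

\section{Introduction}
Pivoting is a basic tool of optimization. The simplex method, policy iteration and principal pivoting all move from basis to basis, solving one linear system at each step to find out which moves are improving. These methods work well in practice. In the worst case, however, many natural rules take superpolynomially many steps~\citep{klee1972,fearnley2010,friedmann2011}.

Unique sink orientations isolate the combinatorial information that such methods use~\citep{stickney1978,szabo2001}. The bases are the vertices of an $n$-dimensional cube, each edge points in the improving direction, and every face has exactly one sink. Evaluating a vertex reveals its outgoing edges, and the task is to find the sink of the cube with few evaluations. The known upper bounds are exponential in general~\citep{szabo2001} and subexponential for acyclic orientations~\citep{gartner2002}.

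The orientations that matter for applications are the \emph{realizable} ones, which come from P-matrix linear complementarity problems (P-LCPs). They form a tiny fraction of all unique sink orientations~\citep{foniok2014}. Whether realizability can be exploited to find the sink faster is an open problem, highlighted by \citet{weber2023}, who showed that it can be for one special family.

A related problem concerns arithmetic. The ninth problem of \citet{smale1998} asks whether linear inequalities with real coefficients can be solved in a number of steps polynomial in the numbers of variables and constraints. \citet{traub1982} conjectured that they cannot. The usual model for lower bounds of this kind is the algebraic computation tree, which charges only for arithmetic operations and sign tests. To our knowledge, no polynomial upper bound for linear programming was known even in this model.

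In this paper we give polynomial upper bounds for both problems. We treat the unknown instance as a member of a function class, and learn it while solving it.

\subsection{Our Contributions}
Our first result shows that realizable orientations have polynomial query complexity, even for an algorithm that must follow outgoing edges.

\begin{theorem}[Informal]\label{thm:informal1}
There is a deterministic rule that, from any vertex of any realizable unique sink orientation of the $n$-cube, reaches the sink along a directed walk of length $O(n^5)$. It sees only the outgoing edges at the vertices it visits. If arbitrary vertices may be evaluated, then $n^3+O(n^2\log n)$ evaluations suffice.

For discounted Markov decision processes (MDPs) and turn-based stochastic games with $n$ states and $m$ actions in total, the corresponding bounds are $O(m^2n^3\log m)$ improving switches and $O(mn^2\log m)$ policy evaluations.
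\end{theorem}

The algorithm is based on an idea of \citet{du2020agnostic}. Their $Q$-learning algorithm is a recursion over an exponentially large tree, with a predictor that answers most calls. When the predictor cannot be trusted, the algorithm recurses. The recursion returns an \emph{exact} answer, so errors do not accumulate across levels, and this answer teaches the predictor enough that the number of recursive calls is bounded by the complexity of the function class.

We apply this scheme to the classical recursion over the faces of a cube. One ingredient has to change. \citet{du2020agnostic} trust a prediction when all plausible functions nearly agree on it, and their bound is the Eluder dimension, which is exponential here (Remark~\ref{rem:eluder}). We predict the sink of a face by a plurality vote and check the prediction by walking towards it. Each recursion can then be charged to a halving of the class.

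Our second result extends the bound on evaluations beyond cubes and converts it into a bound on arithmetic.

\begin{theorem}[Informal]\label{thm:informal2}
Linear programs, P-LCPs and bimatrix games of dimension $n$ are solved exactly by algebraic computation trees of depth $O(n^6)$. Turn-based discounted stochastic games are solved by trees of polynomial depth. If $\mathsf{P}=\PSPACE$, all these problems have strongly polynomial algorithms.
\end{theorem}

We stress the limits of these statements. The rules depend on the history, and the trees may have exponential size. We do not know how to choose the next move in polynomial time, so we do not resolve Smale's problem itself. The theorems show that the remaining difficulty is a Boolean computation on polynomially many bits. In particular, the conjecture of Traub and Wo\'zniakowski cannot be proved by a lower bound for computation trees.

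\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelims} fixes the models. Section~\ref{sec:switch} gives the recursive algorithm, which uses only improving switches. Section~\ref{sec:general} treats general problems in which the algorithm may jump, including linear programming, and derives the computation trees. Section~\ref{sec:conclusion} lists open problems. Bimatrix games and the remaining proofs are in the appendix.

\section{Related Work}\label{sec:related}
\citet{szabo2001} find the sink of any unique sink orientation with $O(1.61^n)$ evaluations deterministically, and with a smaller exponential number using randomization. \citet{schurr2004} prove an $\Omega(n^2/\log n)$ lower bound for deterministic algorithms. \citet{foniok2014} show that there are $2^{\Theta(n^3)}$ realizable orientations, and our counting lemma repeats their sign-pattern argument. \citet{weber2023} prove that realizability lowers the query complexity within the family of Matou\v{s}ek-type orientations. Our bound covers all realizable orientations. It does not separate them from general ones, for which no superpolynomial lower bound is known.

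For linear programs and MDPs, randomized pivot rules give subexponential bounds that depend only on the dimension~\citep{kalai1992,matousek1996}. \citet{mansour1999} study bounds for policy iteration that do not involve the discount factor. Polynomial bounds are known for a fixed discount factor~\citep{ye2011,hansen2013}. Strongly polynomial algorithms are known for special linear programs~\citep{tardos1986,dadush2024}. \citet{chen2024} find approximate fixed points of contraction maps with polynomially many queries and unrestricted computation. Their queries return numbers, and their bound grows with the precision. A recent preprint solves turn-based stochastic mean-payoff games in time quasi-polynomial in the binary input length~\citep{openai2026}. Our bounds involve neither precision nor input length.

\citet{meyer1984} showed that knapsack has linear decision trees of polynomial depth, and \citet{fournier2000} used such constructions to relate complexity over the additive reals to Boolean complexity. These methods apply to hyperplane arrangements. Linear programming with a variable matrix is instead governed by determinants. For arrangements of polynomials, \citet{cucker1997} and \citet{grigoriev2000} repeatedly shrink the set of possible sign patterns by a constant factor. Grigoriev's trees have few branchings, but their tests are products of exponentially many polynomials. \citet{koiran2009} derive a transfer theorem from this under an algebraic hypothesis that makes such products easy to evaluate. Each of our evaluations is one Gaussian elimination.

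Majority prediction is the halving algorithm of online learning~\citep{littlestone1988}. Combining a learner with a downward self-reduction also appears in complexity theory~\citep{impagliazzo2001}. Theorem~\ref{thm:general} is a version, for search problems, of the certificate argument in exact learning~\citep{hegedus1995,hellerstein1996}. What we add in Section~\ref{sec:general} is that pivoting problems satisfy its hypothesis, because the classical existence proofs~\citep{lemke1964,bland1977} only ever compare two bases at a time.

\section{Preliminaries}\label{sec:prelims}
\subsection{Notations}
Let $[n]=\{1,\dots,n\}$. Logarithms are to base $2$. For a set $B$ we abbreviate $B\cup\{j\}$ to $B+j$ and $B\setminus\{j\}$ to $B-j$. For a matrix $A$, the $j$-th column is $A_j$, and $A_B$ is the submatrix with columns in $B$.

\subsection{Policies, Boxes and Improvement Maps}
Let $\Acal_1,\dots,\Acal_n$ be disjoint nonempty sets of \emph{actions}, with $m$ actions in total. A \emph{policy} $\sigma\in\prod_i\Acal_i$ \emph{uses} one action from each set. \emph{Switching} to $a\in\Acal_i$ replaces $\sigma_i$ by $a$. A \emph{box} is a product $D=\prod_iD_i$ with $\emptyset\ne D_i\subseteq\Acal_i$. The actions of $D$ are the elements of $\bigcup_iD_i$, and $\size(D)=\sum_i(|D_i|-1)$. If $a\in D_i$ and $|D_i|\ge2$, we obtain $D^{-a}$ by replacing $D_i$ with $D_i-a$, and $D^{+a}$ by replacing $D_i$ with $\{a\}$. These two boxes partition $D$, and both have smaller size.

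An \emph{improvement map} $f$ assigns to each policy $\sigma$ a set $f(\sigma)$ of actions not used by $\sigma$, called \emph{improving}. A policy $\sigma\in D$ is \emph{$f$-optimal in $D$} if $f(\sigma)$ contains no action of $D$. It is \emph{$f$-optimal} if $f(\sigma)=\emptyset$.

\begin{definition}[Regularity]\label{def:regular}
An improvement map $f$ is regular if for every box $D$:
\begin{enumerate}
\item[(i)] some policy is $f$-optimal in $D$;
\item[(ii)] if $\tau$ is $f$-optimal in $D$ and $\sigma\in D$ is not, then $f(\sigma)$ contains an action used by $\tau$.
\end{enumerate}
\end{definition}

When all $|\Acal_i|=2$, policies are vertices of the cube and boxes are faces. Every unique sink orientation is regular. Indeed, in (ii) the smallest face containing $\sigma$ and $\tau$ has $\tau$ as its only sink, so $\sigma$ has an outgoing edge in that face. Regularity also permits ties, so we need no nondegeneracy assumption.

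\subsection{Complementarity Problems and Stochastic Games}
\paragraph{P-LCP.} The data are $q\in\R^n$ and a P-matrix $M\in\R^{n\times n}$, that is, a matrix whose principal minors are all positive. We seek $w,z\ge0$ with $w=Mz+q$ and $w^\top z=0$. Here $\Acal_i$ consists of the two variables $w_i$ and $z_i$. The \emph{basic solution} of a policy is the unique solution of $w=Mz+q$ in which the unused variables are zero. The unused variable of a pair is improving if the used one is negative. An optimal policy therefore solves the problem. If no used variable vanishes in any basic solution, this map is a unique sink orientation~\citep{stickney1978}. These are the realizable orientations. Let $\Fcal_{\mathrm{LCP}}$ be the class of improvement maps of all P-LCPs of dimension $n$, degenerate or not.

\paragraph{Turn-based discounted stochastic games.} There are $n$ states, each owned by Max or Min, and $\Acal_i$ is the set of actions at state $i$. An action $a$ has a reward $r_a\in\R$ and a transition vector $p_a\in\R^n_{\ge0}$ whose entries sum to less than $1$. The discount factor is absorbed in $p_a$. A policy $\sigma$ has value $v^\sigma=(I-P_\sigma)^{-1}r_\sigma$, where $P_\sigma$ and $r_\sigma$ collect the data of the actions it uses. The \emph{advantage} of $a\in\Acal_i$ is $r_a+p_a^\top v^\sigma-v^\sigma_i$. The action is improving if its advantage is positive and Max owns $i$, or negative and Min owns $i$. Optimal policies are the pairs of optimal positional strategies. An MDP is a game in which Max owns every state. For fixed action sets and owners, let $\Fcal_{\mathrm{game}}$ be the class of all resulting improvement maps.

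\subsection{Sign Patterns and Computation Trees}
Our classes are parameterized by real numbers but are finite. We bound their sizes by the following form of a theorem of \citet{warren1968} and \citet{pollack1993}; see \citet[Theorem~6.2.1]{matousek2002}.

\begin{proposition}\label{prop:signs}
Let $g_1,\dots,g_N$ be real polynomials of degree at most $k$ in $p\ge2$ variables, where $k,N\ge1$. As $u$ ranges over $\R^p$, the vector $(\operatorname{sign}g_j(u))_{j\in[N]}\in\{-,0,+\}^N$ takes at most $(50kN)^p$ values.
\end{proposition}

\begin{definition}[Algebraic Computation Tree]
An algebraic computation tree is a finite rooted tree acting on a real input vector. Each internal node either applies one of $+,-,\times,\div$ to inputs, earlier results or the constants $0$ and $1$, or branches on the sign of such a value. Each leaf outputs a discrete answer and some of the computed values. The cost of the tree is its depth.
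\end{definition}

A different tree may be used for each dimension. For P-LCPs and games, a tree has to be correct only on valid instances.

\section{Algorithm for Improving Switches}\label{sec:switch}
Throughout this section $\Fcal$ is a known class of regular improvement maps, and the true map $f^*\in\Fcal$ is unknown. The algorithm holds one policy, observes its improving actions, and may switch only to one of them.

\subsection{Algorithm and High-level Intuition}
Algorithm~\ref{alg:main} keeps two global variables: the current policy $\sigma$, and the set $\Wcal$ of maps that agree with everything observed so far. The subroutine $\Explore(D)$ in Algorithm~\ref{alg:explore} is called with $\sigma\in D$, and it should end with $\sigma$ optimal in $D$.

Lines~\ref{line:pick}--\ref{line:second} are the classical recursion: solve the problem without an action $a$, and commit to $a$ if it is still improving afterwards. On its own this can take exponentially many steps. Lines~\ref{line:predict}--\ref{line:check} try to avoid the recursion. They predict an optimal policy $\tau$ of $D$ and walk towards it. By regularity, a correct prediction leads to an optimal policy of $D$ within $n$ switches.

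A failed walk may teach us little, since even the most popular $\tau$ may be optimal for only a tiny fraction of $\Wcal$. This is why we recurse. The recursion finds a policy that really is optimal in $D$, and that policy was no more popular than $\tau$. The two observations together eliminate at least half of $\Wcal$.

\begin{algorithm}[t]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE let $\sigma$ be the starting policy and observe $f^*(\sigma)$
\STATE {\bfseries set} $\Wcal=\{f\in\Fcal: f(\sigma)=f^*(\sigma)\}$
\STATE {\bfseries invoke} $\Explore(\prod_i\Acal_i)$; after every switch, observe $f^*(\sigma)$ and delete from $\Wcal$ each $f$ with $f(\sigma)\ne f^*(\sigma)$
\STATE {\bfseries return} $\sigma$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Explore(D)$}\label{alg:explore}
\begin{algorithmic}[1]
\STATE choose $\tau\in D$ maximizing $|\{f\in\Wcal:\tau\text{ is $f$-optimal in }D\}|$ \label{line:predict}
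\STATE {\bfseries while} $f^*(\sigma)$ contains an action used by $\tau$, switch to one such action \label{line:walk}
\STATE {\bfseries if} $f^*(\sigma)$ contains no action of $D$ {\bfseries then return} \label{line:check}
\STATE choose an action $a$ of $D$ that $\sigma$ does not use \label{line:pick}
\STATE {\bfseries invoke} $\Explore(D^{-a})$ \label{line:first}
\IF{$a\in f^*(\sigma)$}
\STATE switch to $a$ and {\bfseries invoke} $\Explore(D^{+a})$ \label{line:second}
\ENDIF
\end{algorithmic}
\end{algorithm}

All choices are made by a fixed tie-breaking order. We say that a call \emph{expands} if it reaches Line~\ref{line:pick}.

\subsection{The Analysis}
\begin{theorem}\label{thm:switch}
Let $\Fcal$ be a class of regular improvement maps and let $f^*\in\Fcal$. From any starting policy, Algorithm~\ref{alg:main} reaches an $f^*$-optimal policy after at most
\[
n+(2n+1)(m-n)\log|\Fcal|
\]
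switches, all of which are improving.
\end{theorem}

\begin{proof}
Every switch is to an action of $f^*(\sigma)$, so it is improving. Each switch in Line~\ref{line:walk} makes $\sigma$ agree with $\tau$ in one more coordinate. Hence that line makes at most $n$ switches and keeps $\sigma$ in $D$. We prove correctness by induction on $\size(D)$.

\paragraph{Induction Hypothesis.} If $\Explore(D)$ is called with $\sigma\in D$, then it terminates with $\sigma$ being $f^*$-optimal in $D$.

\medskip
This holds for a call that returns in Line~\ref{line:check}, which includes every call with $\size(D)=0$. Consider a call that expands. Since $\sigma$ does not use $a$, it lies in $D^{-a}$. By induction, Line~\ref{line:first} ends at a policy $\sigma_0$ that is $f^*$-optimal in $D^{-a}$. If $a\notin f^*(\sigma_0)$, then $\sigma_0$ is $f^*$-optimal in $D$.

Otherwise, let $\tau^*$ be $f^*$-optimal in $D$. By Definition~\ref{def:regular}(ii), $f^*(\sigma_0)$ contains an action used by $\tau^*$. The only action of $D$ in $f^*(\sigma_0)$ is $a$, so $\tau^*\in D^{+a}$. By induction, Line~\ref{line:second} ends at a policy $\sigma_1$ that is $f^*$-optimal in $D^{+a}$. Then $f^*(\sigma_1)$ contains no action used by $\tau^*$. Applying (ii) again, $\sigma_1$ is $f^*$-optimal in $D$.

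\paragraph{Number of switches.} A call at recursion depth $t\ge0$ has a box of size at most $m-n-t$. Thus expanding calls occur only at depths $0,\dots,m-n-1$. Calls at the same depth run during disjoint time intervals. The set $\Wcal$ never grows and always contains $f^*$. By Lemma~\ref{lem:halve} below, at most $\log|\Fcal|$ calls expand at each depth.

Charge to each expanding call its own switch in Line~\ref{line:second}, together with the switches made in Line~\ref{line:walk} by its at most two children. This is at most $2n+1$ switches. The only switches left uncharged are the at most $n$ made in Line~\ref{line:walk} by the root call.
\end{proof}

\begin{lemma}\label{lem:halve}
If a call expands, then $|\Wcal|$ at its end is at most half of $|\Wcal|$ at its start.
\end{lemma}

\begin{proof}
Let $\Wcal_0$ and $\Wcal_1$ be the sets at the start and the end of $\Explore(D)$. For $\pi\in D$, let $\Wcal_0(\pi)$ consist of the maps $f\in\Wcal_0$ for which $\pi$ is $f$-optimal in $D$. Fix $f\in\Wcal_1$.

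Let $\sigma'$ be the policy held in Line~\ref{line:check}. We observed its improving actions, so $f(\sigma')=f^*(\sigma')$. This set contains an action of $D$ but no action used by $\tau$. Since $f$ is regular, $f\notin\Wcal_0(\tau)$.

Let $\sigma''$ be the policy held at the end of the call. It is $f^*$-optimal in $D$ by the induction above, which did not use this lemma. Since $f(\sigma'')=f^*(\sigma'')$, we have $f\in\Wcal_0(\sigma'')$.

Consequently $|\Wcal_1|\le|\Wcal_0|-|\Wcal_0(\tau)|$. By the choice of $\tau$, also $|\Wcal_1|\le|\Wcal_0(\sigma'')|\le|\Wcal_0(\tau)|$. Adding the two bounds proves the claim.
\end{proof}

To apply the theorem we need the following lemma, which is proved in Appendix~\ref{app:classes}.

\begin{lemma}\label{lem:classes}
Every map in $\Fcal_{\mathrm{LCP}}$ or $\Fcal_{\mathrm{game}}$ is regular. Moreover,
\[
\log|\Fcal_{\mathrm{LCP}}|\le n^3+O(n^2\log n)
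\qquad\text{and}\qquad
\log|\Fcal_{\mathrm{game}}|=O(mn^2\log m).
\]
\end{lemma}

\begin{corollary}
Algorithm~\ref{alg:main} solves every P-LCP with $O(n^5)$ improving pivots, and every turn-based discounted stochastic game with $O(m^2n^3\log m)$ improving switches.
\end{corollary}

On an MDP, this algorithm is policy iteration with one switch per step. On a game, a switch may be made by either player.

\begin{remark}\label{rem:eluder}
A bound in terms of the Eluder dimension would not be useful here. Let $M=I+e_nc^\top$ with $c=(1,2,\dots,2^{n-2},0)$, and let $q^{(t)}=(-1,\dots,-1,-t-\frac12)$ for an integer $t$. For $0\le j<2^{n-1}$, let $\sigma^{(j)}$ use $w_n$, and for $i<n$ let it use $z_i$ exactly when $2^{i-1}$ occurs in the binary expansion of $j$. Its basic solution has $w_n=j-t-\frac12$, and its other coordinates do not depend on $t$. So the instances $q^{(j-1)}$ and $q^{(j)}$ have the same improving actions at $\sigma^{(0)},\dots,\sigma^{(j-1)}$ and different ones at $\sigma^{(j)}$. Each of these $2^{n-1}$ policies is therefore independent of its predecessors.
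\end{remark}

\section{General Result}\label{sec:general}
We now let the algorithm evaluate any basis it likes. It can then go directly to a basis where the prediction is uncertain. If there is none, it can run the entire recursion on predicted answers and check only the final one. This improves the bounds and removes the need for regularity.

A \emph{probe problem} consists of finite sets $\Xcal$ of probes and $\Ycal$ of labels, a class $\Fcal$ of maps from $\Xcal$ to $\Ycal$, and a set $\Scal\subseteq\Xcal\times\Ycal$ of solutions. Probing $x$ reveals $f^*(x)$ for an unknown $f^*\in\Fcal$. The goal is to probe some $x$ with $(x,f^*(x))\in\Scal$.

\begin{definition}[Pairwise Totality]
A map $g:\Xcal\to\Ycal$ is pairwise realizable if for all $x,x'\in\Xcal$ some $f\in\Fcal$ has $f(x)=g(x)$ and $f(x')=g(x')$. The problem is pairwise total if for every pairwise realizable $g$ there is an $x$ with $(x,g(x))\in\Scal$.
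\end{definition}

Note that $g$ need not belong to $\Fcal$. This matters because a majority vote of actual instances need not come from any instance.

\subsection{Maximum Uncertainty Oracle}
The following plays the role of the oracle of the same name in \citet{du2020agnostic}. It measures uncertainty by the fraction of maps that dissent, where theirs uses the largest disagreement between two functions.

\begin{definition}[$\mathsf{Oracle}(\Wcal)$]
For nonempty $\Wcal\subseteq\Fcal$ and $x\in\Xcal$, let $g_{\Wcal}(x)$ be a most frequent value of $f(x)$ among $f\in\Wcal$, and let
\[
u_{\Wcal}(x)=\frac{|\{f\in\Wcal:f(x)\ne g_{\Wcal}(x)\}|}{|\Wcal|}.
\]
The oracle returns a probe $x$ maximizing $u_{\Wcal}(x)$, together with that maximum.
\end{definition}

The oracle is a finite computation on $\Wcal$. It needs no further access to the instance.

\subsection{Algorithm}
Algorithm~\ref{alg:general} makes the most uncertain probe as long as its uncertainty is at least $1/2$. Otherwise it probes a predicted solution.

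\begin{algorithm}[t]
\caption{Main Algorithm for Probe Problems}\label{alg:general}
\begin{algorithmic}[1]
\STATE {\bfseries set} $\Wcal=\Fcal$
\LOOP
\STATE {\bfseries set} $(x,u)=\mathsf{Oracle}(\Wcal)$
\STATE {\bfseries if} $u<1/2$ {\bfseries then} replace $x$ by a probe with $(x,g_{\Wcal}(x))\in\Scal$ \label{line:solve}
\STATE probe $x$; {\bfseries if} $(x,f^*(x))\in\Scal$ {\bfseries then return} $x$
\STATE {\bfseries set} $\Wcal=\{f\in\Wcal:f(x)=f^*(x)\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:general}
On a pairwise total problem, Algorithm~\ref{alg:general} finds a solution with at most $\log|\Fcal|+1$ probes.
\end{theorem}

\begin{proof}
Since $f^*$ always stays in $\Wcal$, it is enough to show that Line~\ref{line:solve} can be carried out, and that every iteration that does not return removes at least half of $\Wcal$.

\paragraph{Case 1: $u\ge1/2$.} No label at $x$ is shared by more than half of $\Wcal$. So at most half of $\Wcal$ survives the probe.

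\paragraph{Case 2: $u<1/2$.} At every probe, more than half of $\Wcal$ agrees with $g_{\Wcal}$. Any two such majorities intersect, so $g_{\Wcal}$ is pairwise realizable. Hence the probe required in Line~\ref{line:solve} exists. If the algorithm does not return, then $f^*(x)\ne g_{\Wcal}(x)$, and fewer than half of the maps survive.
\end{proof}

\begin{corollary}\label{cor:jump}
For any class $\Fcal$ of regular improvement maps, an optimal policy can be found with $\log|\Fcal|+1$ evaluations. In particular, $n^3+O(n^2\log n)$ evaluations suffice for P-LCPs, and $O(mn^2\log m)$ suffice for turn-based discounted stochastic games.
\end{corollary}

\begin{proof}
The probes are policies, and the solutions are the pairs $(\sigma,\emptyset)$. Let $g$ be pairwise realizable. We show by induction on size that every box $D$ has a $g$-optimal policy. This is clear for size $0$, because $g(\sigma)$ contains no action used by $\sigma$.

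Otherwise, split $D$ into $D^{-a}$ and $D^{+a}$, with $g$-optimal policies $\sigma_0$ and $\sigma_1$. Take $f\in\Fcal$ that agrees with $g$ at both, and let $\tau$ be $f$-optimal in $D$. Let $\sigma_b$ be the one of the two policies that lies in the same part as $\tau$. Then $f(\sigma_b)$ contains no action used by $\tau$. By regularity $\sigma_b$ is $f$-optimal in $D$, and hence $g$-optimal in $D$.

So the problem is pairwise total. Apply Theorem~\ref{thm:general} and Lemma~\ref{lem:classes}.
\end{proof}

This completes the proof of Theorem~\ref{thm:informal1}.

\subsection{Linear Programming}
Let $A\in\R^{r\times n}$ have rank $r\ge1$, and let $b\in\R^r$. We seek either $z\ge0$ with $Az=b$, or a certificate of infeasibility, namely $y$ with $y^\top A\ge0$ and $y^\top b=-1$.

A probe is a set $B\subseteq[n]$. To evaluate it, choose a basis $C$ of columns greedily, scanning first $B$ and then its complement, each in increasing order. Let $z$ be the solution of $Az=b$ supported on $C$. There are two cases.
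\begin{itemize}
\item If $z$ is supported on $B$, the label is $(\text{primal},\{j:z_j<0\})$.
\item Otherwise, let $i$ be the first index in $C\setminus B$ with $z_i\ne0$. Let $y^\top$ be the row of $A_C^{-1}$ indexed by $i$, divided by $-z_i$. Then $y^\top b=-1$. Also $y^\top A_j=0$ for all $j\in B$, because these columns lie in the span of $A_{C\cap B}$. The label is $(\text{dual},\{j:y^\top A_j<0\})$.
\end{itemize}
We call the second component of the label the \emph{violated set}. A primal violated set is contained in $B$, and a dual one is disjoint from $B$. The solutions are the pairs with an empty violated set. For these, $z$ or $y$ is the vector we seek. Let $\Fcal_{\mathrm{LP}}$ be the class of label maps of all such $(A,b)$.

\begin{lemma}\label{lem:lp}
This probe problem is pairwise total, and $\log|\Fcal_{\mathrm{LP}}|=O(n^3)$.
\end{lemma}

\begin{proof}
The signs of the $r\times r$ minors of $[A\mid b]$ determine the basis $C$ for every probe. By Cramer's rule they also determine the signs of the entries of $A_C^{-1}[A\mid b]$, and hence the label. There are at most $2^{n+1}$ such minors, of degree $r\le n$ in $r(n+1)$ variables. Proposition~\ref{prop:signs} gives the bound on $|\Fcal_{\mathrm{LP}}|$.

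Let $g$ be pairwise realizable, and write $V(B)$ for the violated set in $g(B)$. We prove the following by induction on $|K|$. The case $K=[n]$ is pairwise totality.

\paragraph{Induction Hypothesis.} For all disjoint $I,K\subseteq[n]$ there is a set $B$ with $I\subseteq B\subseteq I\cup K$ and $V(B)\cap K=\emptyset$.

\medskip
For $K=\emptyset$ take $B=I$. Otherwise fix $e\in K$. Let $B_0$ be given by the hypothesis for $(I,K-e)$, and $B_1$ by the hypothesis for $(I+e,K-e)$. One of them works for $(I,K)$ unless $e\in V(B_0)\cap V(B_1)$. Suppose that this happens, and take an instance $(A,b)$ whose labels agree with $g$ at both $B_0$ and $B_1$.

Since $e\notin B_0$, the label of $B_0$ is dual; let $y$ be its vector. Since $e\in B_1$, the label of $B_1$ is primal; let $z$ be its vector. Then
\[
-1=y^\top b=\sum_{j=1}^n(y^\top A_j)\,z_j .
\]
For $j\in I$ the first factor is zero, since $I\subseteq B_0$. For $j\notin I\cup K$ the second factor is zero, since $j\notin B_1$. For $j\in K-e$ both factors are nonnegative, and for $j=e$ both are negative. So the sum is positive, which is a contradiction.
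\end{proof}

\subsection{From Probes to Arithmetic Operations}
\begin{theorem}\label{thm:trees}
The following problems are solved exactly by algebraic computation trees.
\begin{enumerate}
\item Linear programming with at most $n$ variables and $n$ constraints, in depth $O(n^6)$.
\item The P-LCP in dimension $n$, in depth $O(n^6)$.
\item Finding a Nash equilibrium of a bimatrix game with $n$ pure strategies in total, in depth $O(n^6)$.
\item Solving a turn-based discounted stochastic game, in depth $O(mn^2(n^3+mn)\log m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By duality, a linear program reduces to at most two systems $Az=b$, $z\ge0$ with $O(n)$ rows and columns. The first expresses primal feasibility. The second expresses primal and dual feasibility with equal objective values. With $O(n^3)$ operations, Gaussian elimination either finds that $Az=b$ is inconsistent or deletes redundant rows, and the case of rank zero is trivial. So we may assume full row rank.

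Each of the four problems is now a pairwise total probe problem, by Lemma~\ref{lem:lp}, the proof of Corollary~\ref{cor:jump}, and Lemma~\ref{lem:nash} in Appendix~\ref{app:nash}. In the first three, $\log|\Fcal|=O(n^3)$ and a label is computed from the input with $O(n^3)$ arithmetic operations and sign tests. In the fourth, the corresponding numbers are $O(mn^2\log m)$ and $O(n^3+mn)$.

The next probe of Algorithm~\ref{alg:general} is a function of the dimensions and the earlier labels only. Start with the tree that evaluates the first probe. Each of its leaves determines a label. At that leaf attach the tree that evaluates the corresponding next probe, and continue in this way. A branch ends when its last probe is a solution, or when no member of $\Fcal$ agrees with its labels. The second kind of branch is never followed by a valid input. By Theorem~\ref{thm:general}, each branch contains at most $\log|\Fcal|+1$ evaluations. The last evaluation also supplies the numerical answer.
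\end{proof}

The trees can be followed uniformly with the help of a Boolean oracle. The proof is in Appendix~\ref{app:transfer}.

\begin{theorem}\label{thm:transfer}
Each problem in Theorem~\ref{thm:trees} is solved by a single real-number algorithm with an oracle for a language in $\PSPACE$, in a number of steps polynomial in the dimensions. On rational inputs, all numbers it computes have polynomial bit length. Hence, if $\mathsf{P}=\PSPACE$, each of these problems has a strongly polynomial algorithm, and Smale's ninth problem has a positive answer.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
A recursion that consults a predictor before it branches solves realizable unique sink orientations, MDPs and stochastic games with polynomially many improving switches, using signs alone. When jumps are allowed, the same principle gives computation trees of polynomial depth for linear programs and bimatrix games. We leave three questions open. What is the exact query complexity of realizable orientations? Is there an analogue of Theorem~\ref{thm:switch} for the simplex method on general polytopes, in terms of the monotone diameter? Can the prediction in Line~\ref{line:predict} of Algorithm~\ref{alg:explore} be replaced by a strongly polynomial one that still makes only polynomially many mistakes? A positive answer to the last question would give strongly polynomial algorithms for P-LCPs and stochastic games.

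\appendix

\section{Extension to Bimatrix Games}\label{app:nash}
Here the existence proof is the parity argument of \citet{lemke1964}. We check that it applies to every pairwise realizable map.

\subsection{Algorithm}
Let $U$ and $V$ be the payoff matrices, with $n\ge2$ pure strategies in total. After adding a constant, we may assume that all payoffs are positive. Put
\[
C=\begin{pmatrix}0&U\\V^\top&0\end{pmatrix}\in\R^{n\times n}.
\]
Suppose $w,z\ge0$ satisfy $w+Cz=\mathbf 1$, $w^\top z=0$ and $z\ne0$. Write $z=(z',z'')$ according to the blocks. Then $Uz''\le\mathbf 1$, with equality on the support of $z'$. Likewise $V^\top z'\le\mathbf 1$, with equality on the support of $z''$. Hence both blocks are nonzero, and normalizing them gives a Nash equilibrium.

A probe is a set $B$ of $n$ of the $2n$ variables. It is \emph{complementary} if it contains exactly one variable from each pair $\{w_k,z_k\}$. It is \emph{lexicographically feasible} if its columns in $[I\mid C]$ are independent and, for all small $\epsilon>0$, the solution of
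\[
w+Cz=\mathbf 1+(\epsilon,\epsilon^2,\dots,\epsilon^n)^\top
\]
supported on $B$ is positive on $B$. The set $B_0=\{w_1,\dots,w_n\}$ always has this property.

Since $C$ is nonnegative and has no zero column, the nonnegative solutions of the perturbed system form a bounded polytope. For small $\epsilon$ it is nondegenerate, because each basic variable is a nonzero polynomial in $\epsilon$. Therefore, for every lexicographically feasible $B$ and every $j\notin B$, there is exactly one $i\in B$ such that $B+j-i$ is lexicographically feasible.

The label of $B$ is this function $j\mapsto i$, or $\bot$ if $B$ is not lexicographically feasible. A solution is a complementary $B\ne B_0$ with a label other than $\bot$. Letting $\epsilon\to0$ in its basic solution gives $w,z\ge0$ with $w^\top z=0$. Also $z\ne0$, since $z=0$ would force $w=\mathbf 1$ and $B=B_0$. A label is computed by one matrix inversion, one matrix product and $n$ lexicographic ratio tests, in $O(n^3)$ operations.

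We run Algorithm~\ref{alg:general} with the class $\Fcal_{\mathrm{Nash}}$ of label maps of all nonnegative $n\times n$ matrices $C$ with no zero column.

\subsection{Analysis}
\begin{lemma}\label{lem:nash}
This probe problem is pairwise total, and $\log|\Fcal_{\mathrm{Nash}}|=O(n^3)$.
\end{lemma}

\begin{proof}
A basis $B$ is lexicographically feasible exactly when the first nonzero entry of each row of $[I\mid C]_B^{-1}[\mathbf 1\mid I]$ is positive. By Cramer's rule, the signs of the $n\times n$ minors of $[I\mid C\mid\mathbf 1]$ therefore determine all lexicographically feasible sets, and hence all labels. These are at most $2^{2n+1}$ polynomials of degree at most $n$ in $n^2$ variables. Proposition~\ref{prop:signs} gives the bound.

Let $g$ be pairwise realizable, and call $B$ \emph{active} if $g(B)\ne\bot$. The set $B_0$ is active. Suppose $B$ is active and $g(B)$ maps $j$ to $i$. Let $B'=B+j-i$. Some instance agrees with $g$ at both $B$ and $B'$. It follows that $B'$ is active and that $g(B')$ maps $i$ to $j$.

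Call $(B,j)$ a \emph{door} if $B$ is active, $j\notin B$, and the complement of $B+j$ consists of exactly one variable from each of the pairs $2,\dots,n$. Since $B'+i=B+j$ and $B'\ne B$, the map $(B,j)\mapsto(B',i)$ is an involution on doors with no fixed point. So the number of doors is even.

An active complementary set has exactly one door, given by its missing variable from pair $1$. If a set that is not complementary has a door $(B,j)$, then $j$ lies in some pair $k\ne1$, and both variables of that pair are outside $B$. Its doors are then given by exactly these two variables. Thus the number of active complementary sets is even, and there is one other than $B_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:switch}}\label{app:classes}
\begin{proof}[Proof of Lemma~\ref{lem:classes}]
In both cases we check Definition~\ref{def:regular}(ii) in contrapositive form. Let $\tau$ be optimal in $D$, let $\sigma\in D$, and suppose that no action used by $\tau$ is improving at $\sigma$. Then both policies are optimal in the box $E=\prod_i\{\sigma_i,\tau_i\}$. We must show that $\sigma$ is optimal in $D$.

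\paragraph{P-LCP.} A policy in $D$ is optimal in $D$ exactly when its basic solution has $w_i,z_i\ge0$ for every $i$ with $|D_i|=2$.

For $q$ outside a finite union of hyperplanes, no used variable vanishes. The map is then a unique sink orientation~\citep{stickney1978}, so $D$ has an optimal policy. Any $q$ is a limit of such vectors. Along a subsequence the same policy is optimal in $D$, and the weak inequalities above pass to the limit. This proves (i).

For (ii), let $(w,z)$ and $(w',z')$ be the basic solutions of $\sigma$ and $\tau$. If $\sigma_i=\tau_i$, the same variable of pair $i$ vanishes in both, so $(z_i-z_i')(w_i-w_i')=0$. Otherwise optimality in $E$ gives
\[
(z_i-z_i')(w_i-w_i')=-z_iw_i'-z_i'w_i\le0 .
\]
Now $w-w'=M(z-z')$. A matrix $M$ is a P-matrix if and only if every $\xi\ne0$ has a coordinate with $\xi_i(M\xi)_i>0$~\citep[Theorem~3.3.4]{cottle1992}. So $z=z'$ and $w=w'$. Since $\tau$ is optimal in $D$, so is $\sigma$.

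By Cramer's rule, the improving actions at each of the $2^n$ policies are determined by the signs of $n+1$ determinants. These have degree at most $n$ in the $n^2+n$ entries of $(M,q)$. Proposition~\ref{prop:signs} gives
\[
\log|\Fcal_{\mathrm{LCP}}|\le(n^2+n)\bigl(n+\log(50n(n+1))\bigr).
\]

\paragraph{Games.} For a box $D$, let $(T_Dv)_i$ be the maximum of $r_a+p_a^\top v$ over $a\in D_i$ if Max owns $i$, and the minimum otherwise. This operator is a contraction in the maximum norm, so it has a unique fixed point. Actions used by a policy have advantage zero at that policy. Hence $\pi\in D$ is optimal in $D$ exactly when $T_Dv^\pi=v^\pi$.

A policy that attains the maxima and minima at the fixed point has that fixed point as its value. This proves (i). For (ii), both $v^\sigma$ and $v^\tau$ are fixed points of $T_E$, so they are equal. Thus $T_Dv^\sigma=v^\sigma$, and $\sigma$ is optimal in $D$.

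The spectral radius of $P_\pi$ is less than $1$, so $\det(I-P_\pi)>0$ for every policy $\pi$. Multiplying an advantage by this determinant gives a polynomial of the same sign, of degree at most $n+1$ in the $m(n+1)$ numbers $(r_a,p_a)$. There are at most $m^{n+1}$ pairs of a policy and an action. Proposition~\ref{prop:signs} gives
\[
\log|\Fcal_{\mathrm{game}}|\le m(n+1)\log\bigl(50(n+1)m^{n+1}\bigr). \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:transfer}
\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We use the following result: for any fixed number of quantifier blocks, the truth of a prenex first-order sentence over the ordered field of reals, with integer coefficients, can be decided in polynomial space~\citep{renegar1992}.

Fix one of the four probe problems and its discrete parameters, namely the dimensions in unary and, for games, the action sets and owners. Probes and labels are strings of polynomial length, and membership in $\Scal$ can be decided in polynomial time. A \emph{history} is a list of pairs of a probe and a label. It is \emph{consistent} if some valid real instance produces all of its labels.

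Consistency can be decided in polynomial space. Each label is computed by a polynomial-time real algorithm with constants $0$ and $1$. So the statement that an instance has a given label at a given probe is an existential formula of polynomial size, with variables for the steps of the computation~\citep{blum1989}. The same holds for the validity of an instance, except in the case of P-LCPs. There, validity is the universal formula saying that every $\xi\ne0$ has some $\xi_i(M\xi)_i>0$. Thus consistency is a sentence of polynomial size with at most two quantifier blocks.

For a history $h$ and an integer $t\ge0$ in unary, let $\mathrm{Win}(h,t)$ be true if one of the following holds:
\begin{enumerate}
\item $h$ is not consistent;
\item $h$ contains a pair in $\Scal$;
\item $t\ge1$ and there is a probe $x$ such that, for every label $y$, $\mathrm{Win}(h',t-1)$ is true for the history $h'$ obtained by appending $(x,y)$ to $h$.
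\end{enumerate}
Depth-first search evaluates $\mathrm{Win}$ in polynomial space. It also computes the first probe $x$ that witnesses condition 3, when there is one. Our oracle is the language that specifies the bits of this probe.

Let $T$ be an explicit polynomial upper bound on $\log|\Fcal|+1$. By Theorem~\ref{thm:general}, $\mathrm{Win}(\emptyset,T)$ is true. The algorithm starts from $(h,t)=(\emptyset,T)$. While $h$ contains no solution, it obtains the witnessing probe from the oracle, evaluates it on the real input, appends the result to $h$, and decreases $t$ by one. The history is always consistent, because the input itself produces it, and $\mathrm{Win}(h,t)$ stays true. So a witnessing probe exists in each round, and a solution is found within $T$ rounds.

Every evaluation starts afresh from the input. It consists of Gaussian elimination, a bounded number of matrix products, and comparisons of ratios of the resulting entries. On rational inputs these numbers have polynomial bit length~\citep{edmonds1967}. Finally, the oracle queries have length polynomial in the dimensions alone. If $\mathsf{P}=\PSPACE$, each of them can be answered in a number of steps polynomial in the dimensions, and the algorithm is strongly polynomial.
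\end{proof}

\end{document}
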